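# A SHORT PROOF OF THE STRUCTURE THEOREM FOR OPTIMAL FILTERS IN NOISY LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\boldsymbol\theta$ is to be estimated from $\mathbf y=\mathbf P(\mathbf H\boldsymbol\theta+\boldsymbol\eta)+\mathbf w$, where the noise $\boldsymbol\eta$ is white and the filter $\mathbf P$ has bounded power. Hager and Luo proved that some filter of least mean-square error is a permuted diagonal matrix in bases determined by the data. Their theorem covers two cases: (i) $\mathbf H=\mathbf I$, and (ii) $\boldsymbol\theta$ has covariance $\mathbf I$, with an additional nondegeneracy condition on a solution. We give a short proof that treats both cases together. It expands the error in the singular vectors of the estimator and applies Birkhoff's theorem twice. The nondegeneracy condition is not needed, and the proof applies whenever the covariance of $\boldsymbol\theta$ commutes with $\mathbf H^*\mathbf H$. We also give short derivations of the optimal permutation in case (i), and in case (ii) for large and for small power.

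**Key words.** linear Bayesian estimation, mean-square error, power constraint, doubly stochastic matrix

**AMS subject classifications.** 15A45, 60G35, 93E10

## 1. Introduction

Consider the measurement

$$\mathbf y=\mathbf P(\mathbf H\boldsymbol\theta+\boldsymbol\eta)+\mathbf w,\tag{1.1}$$

in which $\mathbf H\in\mathbb C^{n\times l}$ is a given nonzero matrix and $\mathbf P\in\mathbb C^{m\times n}$ is a filter to be designed. The random vectors $\boldsymbol\theta$, $\boldsymbol\eta$, $\mathbf w$ are uncorrelated, with positive definite covariances $\mathbf T^{-1}$, $\mathbf I$, $\mathbf W$, respectively. The error of the best affine estimate of $\boldsymbol\theta$ has covariance [9, Thm. 12.1]

$$\mathbf C=\bigl(\mathbf T+(\mathbf{PH})^*(\mathbf W+\mathbf{PP}^*)^{-1}\mathbf{PH}\bigr)^{-1}.\tag{1.2}$$

For a power budget $P>0$, the design problem is

$$\min_{\mathbf P}\ J(\mathbf P):=\operatorname{tr}\mathbf C\quad\text{subject to}\quad\operatorname{tr}(\mathbf{PP}^*)\le P.\tag{1.3}$$

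Related trace problems were studied by Lee and Petersen [10] and Başar [1]. When $\boldsymbol\eta$ is absent, (1.1) arises in the design of training signals. The case $\mathbf H=\mathbf I$ is then treated in [3, 11], and the case $\mathbf T=\mathbf I$ in [4]; see also [8, Thm. 5].

Problem (1.3) itself was analyzed by Hager and Luo [5] in the cases (i) $\mathbf H=\mathbf I$ and (ii) $\mathbf T=\mathbf I$. Their main result [5, Thm. 2.6 and Cor. 2.7] provides a solution

$$\mathbf P=\mathbf V_w\boldsymbol\Sigma\boldsymbol\Pi\mathbf U^*,\tag{1.4}$$

with $\boldsymbol\Sigma$ diagonal, $\boldsymbol\Pi$ a permutation matrix, and $\mathbf V_w$, $\mathbf U$ the unitary matrices in (1.5) below. They derive commutation relations from the first-order optimality conditions, separate the eigenvalues by a perturbation, and pass to a limit. The two cases need different arguments. In case (ii) they also assume that an auxiliary matrix, built from the limiting solution, has distinct positive diagonal entries [5, Lem. 2.5]. We know of no other proof of their theorem.

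The usual alternative to optimality conditions in this subject is majorization [12, 13, 14]. It handles objectives such as $\operatorname{tr}(\mathbf A+\mathbf X)^{-1}$ and $\operatorname{tr}\mathbf A(\mathbf I+\mathbf X)^{-1}$, where $\mathbf X=\mathbf P^*\mathbf W^{-1}\mathbf P$, by pairing eigenvalues in an order fixed in advance. This suits case (i). In case (ii), however, the best pairing changes with $P$.

We prove (1.4) by a direct comparison that does not require knowing the pairing. Given any filter, we compute $\operatorname{tr}\mathbf C$ in a basis of singular vectors of its *estimator*. Each coordinate of $\boldsymbol\theta$ in this basis is estimated from a single scalar measurement. That measurement is worth no more than an observation of the whole vector $\mathbf H\boldsymbol\theta$ in white noise of the corresponding level. The resulting lower bound is linear in a doubly stochastic matrix, and its value at a permutation matrix is the cost of a permuted diagonal filter.

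The proof uses no optimality conditions for $\mathbf P$, no perturbation, and no separation of the two cases. It assumes only that $\mathbf T$ and $\mathbf H^*\mathbf H$ commute, so it also removes the extra hypothesis in case (ii).

The tools are classical. Lemma 2.1 is the variational form of (1.2), and keeping the estimator as a variable is customary in transceiver design [10, 12]. Lemma 2.2 is the argument of Hoffman and Wielandt [6]. Its first use below is the familiar lower bound for the trace of a product; a related step for weighted nuclear norms appears in [7]. Our contribution is the choice of basis and the resulting bound (2.4), which permit a second use of that lemma.

Section 2 contains the entire proof of the structure theorem. The other four theorems of [5] are then recovered. Section 3 gives the optimal $\boldsymbol\Sigma$, and section 4 gives the permutation in case (i). Sections 5 and 6 give the permutation in case (ii) for large and for small power.

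**Notation.** We assume throughout that $\mathbf T$ and $\mathbf H^*\mathbf H$ commute. A common orthonormal eigenbasis then serves as a basis of right singular vectors of $\mathbf H$, so we can write

$$\mathbf H=\mathbf U\boldsymbol\Lambda\mathbf V^*,\qquad\mathbf T=\mathbf V\boldsymbol\Theta\mathbf V^*,\qquad\mathbf W=\mathbf V_w\boldsymbol\Omega\mathbf V_w^*.\tag{1.5}$$

Here $\mathbf U,\mathbf V,\mathbf V_w$ are unitary, and $\boldsymbol\Lambda,\boldsymbol\Theta,\boldsymbol\Omega$ are diagonal with entries $\lambda_j,\theta_j,\omega_j$. We arrange that

$$\lambda_1\ge\lambda_2\ge\cdots\ge0,\qquad\omega_1\le\omega_2\le\cdots\le\omega_m,$$

and we set $\lambda_j=0$ for $n<j\le l$. In case (i), we take $\mathbf U=\mathbf V=\mathbf V_t$, any unitary matrix of eigenvectors of $\mathbf T$ with $\theta_1\le\dots\le\theta_l$. In case (ii), any ordered singular value decomposition of $\mathbf H$ may be used. We put $M=\min\{m,\operatorname{rank}\mathbf H\}$ and write $\mathcal P_k$ for the permutations of $\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean.

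## 2. Solution structure

We first record two standard facts.

**LEMMA 2.1.** *Let $\mathbf B\in\mathbb C^{k\times l}$, let $\mathbf R\in\mathbb C^{k\times k}$ be positive definite, and put $\mathbf E=(\mathbf T+\mathbf B^*\mathbf R^{-1}\mathbf B)^{-1}$. For all $\mathbf x\in\mathbb C^l$ and $\mathbf a\in\mathbb C^k$,*

$$\|\mathbf T^{-1/2}(\mathbf x-\mathbf B^*\mathbf a)\|^2+\mathbf a^*\mathbf R\mathbf a\ \ge\ \mathbf x^*\mathbf E\mathbf x,$$

*with equality when $\mathbf a=\mathbf R^{-1}\mathbf B\mathbf E\mathbf x$.*

*Proof.* The left side is a convex quadratic in $\mathbf a$. At the stated point we have $\mathbf x-\mathbf B^*\mathbf a=\mathbf{TEx}$. Hence the gradient, which is proportional to $\mathbf{Ra}-\mathbf B\mathbf T^{-1}(\mathbf x-\mathbf B^*\mathbf a)$, vanishes there. The value at that point is $\mathbf x^*\mathbf E(\mathbf T+\mathbf B^*\mathbf R^{-1}\mathbf B)\mathbf E\mathbf x=\mathbf x^*\mathbf E\mathbf x$. $\square$

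**LEMMA 2.2.** *Let $\mathbf E_1,\dots,\mathbf E_k$ be Hermitian $k\times k$ matrices with a common orthonormal eigenbasis $\mathbf v_1,\dots,\mathbf v_k$. For every orthonormal basis $\mathbf x_1,\dots,\mathbf x_k$, there is a $\pi\in\mathcal P_k$ such that*

$$\sum_{i=1}^k\mathbf x_i^*\mathbf E_i\mathbf x_i\ \ge\ \sum_{i=1}^k\mathbf v_{\pi(i)}^*\mathbf E_i\mathbf v_{\pi(i)}.$$

*Proof.* The left side equals $\sum_{i,j}d_{ij}\,\mathbf v_j^*\mathbf E_i\mathbf v_j$, where $d_{ij}=|\mathbf v_j^*\mathbf x_i|^2$. The matrix $(d_{ij})$ is nonnegative, and its row and column sums are 1. By Birkhoff's theorem [2], every such matrix is a convex combination of permutation matrices. The left side is therefore a weighted average of the possible right sides. $\square$

Call a nonnegative $m\times n$ matrix $\mathbf S$ a *matching* if it has at most one nonzero in each row and each column, and no nonzero in a column $j>\operatorname{rank}\mathbf H$. For a matching, both $\mathbf{SS}^*$ and $\mathbf S^*(\boldsymbol\Omega+\mathbf{SS}^*)^{-1}\mathbf S$ are diagonal. Substitution in (1.2) gives

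$$J(\mathbf V_w\mathbf S\mathbf U^*)=\sum_{j=1}^l\frac1{\theta_j+\lambda_j^2t_j},\tag{2.1}$$

where $t_j=S_{kj}^2/(\omega_k+S_{kj}^2)$ if $\mathbf S$ has a nonzero in position $(k,j)$, and $t_j=0$ if there is no such $k$.

**THEOREM 2.3.** *Suppose that $\mathbf T$ and $\mathbf H^*\mathbf H$ commute. For every $\mathbf P\in\mathbb C^{m\times n}$, there is a matching $\mathbf S$ with*

$$\operatorname{tr}(\mathbf{SS}^*)\le\operatorname{tr}(\mathbf{PP}^*)\qquad\text{and}\qquad J(\mathbf V_w\mathbf S\mathbf U^*)\le J(\mathbf P).$$

*Proof.* Let $\mathbf K=(\mathbf W+\mathbf{PP}^*)^{-1}\mathbf{PHC}$, the adjoint of the estimator's matrix, and let $N=\min\{l,m\}$. A singular value decomposition of $\mathbf K$ gives orthonormal bases $\mathbf x_1,\dots,\mathbf x_l$ and $\mathbf z_1,\dots,\mathbf z_m$, and numbers $\gamma_i\ge0$, such that

$$\mathbf K\mathbf x_i=\gamma_i\mathbf z_i\quad(i\le N),\qquad\mathbf K\mathbf x_i=\mathbf 0\quad(i>N).$$

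Set $\gamma_i=0$ for $i>N$. Put $\sigma_i=\|\mathbf P^*\mathbf z_i\|$, so that $\sum_{i=1}^m\sigma_i^2=\operatorname{tr}(\mathbf{PP}^*)$.

We evaluate $J(\mathbf P)=\sum_i\mathbf x_i^*\mathbf C\mathbf x_i$ by the equality case of Lemma 2.1, with $\mathbf B=\mathbf{PH}$, $\mathbf R=\mathbf W+\mathbf{PP}^*$, and $\mathbf a=\mathbf K\mathbf x_i$:

$$J(\mathbf P)=\sum_{i\le N}\Bigl[\|\mathbf T^{-1/2}(\mathbf x_i-\gamma_i\mathbf H^*\mathbf P^*\mathbf z_i)\|^2+\gamma_i^2(\sigma_i^2+\mathbf z_i^*\mathbf W\mathbf z_i)\Bigr]+\sum_{i>N}\mathbf x_i^*\mathbf T^{-1}\mathbf x_i.\tag{2.2}$$

Apply Lemma 2.2 to the matrices $\gamma_i^2\mathbf W$ and the basis $\mathbf z_1,\dots,\mathbf z_m$. It gives a $\rho\in\mathcal P_m$ such that replacing every $\mathbf z_i^*\mathbf W\mathbf z_i$ by $\omega_{\rho(i)}$ does not increase the right side of (2.2).

Write $\gamma_i\mathbf P^*\mathbf z_i=\sigma_i\mathbf a_i$ with $\|\mathbf a_i\|=\gamma_i$; if $\sigma_i=0$, any vector of that length will do. After the replacement, the $i$th bracket is the left side of

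$$\|\mathbf T^{-1/2}(\mathbf x_i-\sigma_i\mathbf H^*\mathbf a_i)\|^2+(\sigma_i^2+\omega_{\rho(i)})\|\mathbf a_i\|^2\ \ge\ \mathbf x_i^*(\mathbf T+\tau_i\mathbf H^*\mathbf H)^{-1}\mathbf x_i,\tag{2.3}$$

where $\tau_i=\sigma_i^2/(\sigma_i^2+\omega_{\rho(i)})$. This inequality is Lemma 2.1 with $\mathbf B=\sigma_i\mathbf H$ and $\mathbf R=(\sigma_i^2+\omega_{\rho(i)})\mathbf I$. Setting $\tau_i=0$ for $i>N$, we obtain

$$J(\mathbf P)\ \ge\ \sum_{i=1}^l\mathbf x_i^*(\mathbf T+\tau_i\mathbf H^*\mathbf H)^{-1}\mathbf x_i.\tag{2.4}$$

The columns of $\mathbf V$ are eigenvectors of all $l$ matrices in (2.4). By Lemma 2.2, there is a $\pi\in\mathcal P_l$ with

$$J(\mathbf P)\ \ge\ \sum_{i=1}^l\frac1{\theta_{\pi(i)}+\lambda_{\pi(i)}^2\tau_i}.$$

Let $\mathbf S$ have $\sigma_i$ in position $(\rho(i),\pi(i))$ whenever $i\le N$ and $\lambda_{\pi(i)}>0$, and zeros elsewhere. Then $\mathbf S$ is a matching and $\operatorname{tr}(\mathbf{SS}^*)\le\operatorname{tr}(\mathbf{PP}^*)$. By (2.1), the last sum is $J(\mathbf V_w\mathbf S\mathbf U^*)$. $\square$

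To reach the form (1.4), it remains to move the nonzeros into the leading rows and columns.

**THEOREM 2.4.** *If $\mathbf T$ and $\mathbf H^*\mathbf H$ commute, then (1.3) has a solution $\mathbf P=\mathbf V_w\boldsymbol\Sigma\boldsymbol\Pi\mathbf U^*$, where $\boldsymbol\Pi$ is a permutation matrix and $\boldsymbol\Sigma$ is diagonal. For some $p\le M$, the first $p$ diagonal entries of $\boldsymbol\Sigma$ are positive and the others are zero.*

*If also $\theta_1\le\dots\le\theta_l$, then $\boldsymbol\Pi$ can be chosen to permute only the first $p$ columns. In that case $\boldsymbol\Sigma\boldsymbol\Pi=\boldsymbol\Pi'\boldsymbol\Sigma'$ for a permutation matrix $\boldsymbol\Pi'$ and a diagonal matrix $\boldsymbol\Sigma'$.*

*Proof.* A solution exists by continuity and compactness. By Theorem 2.3, we may take it to be $\mathbf V_w\mathbf S\mathbf U^*$ for a matching $\mathbf S$. The number $p$ of nonzeros in $\mathbf S$ is at most $M$.

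Since the $\omega_k$ are nondecreasing, moving a nonzero up its column into an empty row does not decrease its $t_j$. By (2.1), optimality is preserved. We may thus assume that the nonzeros occupy the first $p$ rows, which gives $\mathbf S=\boldsymbol\Sigma\boldsymbol\Pi$.

Now suppose that the $\theta_j$ are nondecreasing. A nonzero in column $j$ with $t_j=t$ lowers the cost (2.1) by

$$\frac1{\theta_j}-\frac1{\theta_j+\lambda_j^2t}=\Bigl(\theta_j+\frac{\theta_j^2}{\lambda_j^2t}\Bigr)^{-1},$$

which is nonincreasing in $j$. Hence moving a nonzero left along its row into an empty column also preserves optimality. We may therefore assume that $\mathbf S$ vanishes outside its leading $p\times p$ block. This block factors, in either order, into a diagonal matrix and a permutation matrix. $\square$

Both hypotheses of Theorem 2.4 hold in cases (i) and (ii). This gives the theorem of Hager and Luo without its nondegeneracy condition.

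**COROLLARY 2.5.** *An optimal filter can be taken to be $\mathbf V_w\boldsymbol\Sigma\boldsymbol\Pi\mathbf V_t^*$ when $\mathbf H=\mathbf I$, and $\mathbf V_w\boldsymbol\Sigma\boldsymbol\Pi\mathbf U^*$ when $\mathbf T=\mathbf I$. In both cases, $\boldsymbol\Sigma$ and $\boldsymbol\Pi$ have all the properties listed in Theorem 2.4.*

*Remark.* If $\boldsymbol\eta$ has covariance $\nu\mathbf I$ with $\nu\ge0$, the same proofs apply. One replaces $\mathbf W+\mathbf{PP}^*$ by $\mathbf W+\nu\mathbf{PP}^*$, and each ratio $\sigma^2/(\omega+\sigma^2)$ by $\sigma^2/(\omega+\nu\sigma^2)$. The model with $\boldsymbol\eta=\mathbf 0$ is thus covered without a limiting argument.

In cases (i) and (ii), we can now restrict attention to matchings with entries $\sqrt{s_i}$ in positions $(i,\pi(i))$, where $\pi\in\mathcal P_M$. After the constant $\sum_{j>M}1/\theta_j$ is dropped, (1.3) becomes

$$\min_{\mathbf s,\ \pi\in\mathcal P_M}\ \sum_{i=1}^M\frac{\omega_i+s_i}{\theta_{\pi(i)}\omega_i+(\theta_{\pi(i)}+\lambda_{\pi(i)}^2)s_i}\quad\text{subject to}\quad\sum_{i=1}^Ms_i\le P,\quad\mathbf s\ge\mathbf 0.\tag{2.5}$$

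## 3. The optimal Σ

For fixed $\pi$, (2.5) is a standard water-filling problem. The solution is [5, Thm. 3.1], and we include the usual verification for completeness.

**THEOREM 3.1.** *For fixed $\pi$, the unique minimizer in (2.5) is*

$$s_i=\frac{\max\{\lambda_{\pi(i)}\sqrt{\omega_i/\mu}-\theta_{\pi(i)}\omega_i,\ 0\}}{\theta_{\pi(i)}+\lambda_{\pi(i)}^2},\tag{3.1}$$

*where $\mu>0$ is determined by $\sum_is_i=P$.*

*Proof.* The sum of the expressions (3.1) is continuous in $\mu$. It tends to infinity as $\mu\to0$ and decreases strictly until it reaches zero. Hence $\mu$ is well defined.

The $i$th term $f_i$ of (2.5) has the strictly increasing derivative

$$f_i'(s)=-\frac{\omega_i\lambda_{\pi(i)}^2}{\bigl(\theta_{\pi(i)}\omega_i+(\theta_{\pi(i)}+\lambda_{\pi(i)}^2)s\bigr)^2}.$$

Thus (3.1) is the unique minimizer of $f_i(s)+\mu s$ over $s\ge0$. For every feasible $\mathbf s'\ne\mathbf s$, it follows that

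$$\sum_if_i(s_i')>\sum_if_i(s_i)+\mu\Bigl(P-\sum_is_i'\Bigr)\ge\sum_if_i(s_i).\qquad\square$$

## 4. Optimal permutation for Λ = I

The next result is [5, Thm. 4.1]. A change of variables puts the $\theta_j$ in the cost and the $\omega_i$ in the constraint, so that they can be sorted separately.

**THEOREM 4.1.** *When $\mathbf H=\mathbf I$, the identity permutation is optimal in (2.5) for every $P$.*

*Proof.* Take an optimal pair $(\mathbf s,\pi)$ and put $t_i=s_i/(\omega_i+s_i)\in[0,1)$. The cost and the power are, respectively,

$$\sum_i\frac1{\theta_{\pi(i)}+t_i}\qquad\text{and}\qquad\sum_i\omega_i\frac{t_i}{1-t_i}.$$

If $i<j$ and $t_i<t_j$, exchange the pairs $(t_i,\pi(i))$ and $(t_j,\pi(j))$. The cost is unchanged. The power does not increase, because $\omega_i\le\omega_j$ and $t/(1-t)$ is increasing. So we may assume $t_1\ge\dots\ge t_M$.

If now $i<j$ and $\pi(i)>\pi(j)$, exchange $\pi(i)$ and $\pi(j)$ alone. The power is unchanged, and the cost changes by $h(t_i)-h(t_j)$, where

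$$h(t)=\frac{\theta_{\pi(i)}-\theta_{\pi(j)}}{(\theta_{\pi(i)}+t)(\theta_{\pi(j)}+t)}.$$

Since $h$ is nonincreasing, this change is at most zero. Finitely many exchanges lead to the identity. $\square$

## 5. Optimal permutation for Θ = I and large power

For $j\le M$, put

$$\alpha_j=\frac{\lambda_j}{1+\lambda_j^2},\qquad\beta_j=\frac1{1+\lambda_j^2}.$$

The following is [5, Thm. 5.1], supplemented by a rule for ties. The proof uses the cost formula [5, (5.7)], written for all $M$ indices at once.

**THEOREM 5.1.** *Let $\mathbf T=\mathbf I$. Choose $\pi\in\mathcal P_M$ so that $\alpha_{\pi(1)}\ge\dots\ge\alpha_{\pi(M)}$, placing the larger singular value first in case of a tie. Then $\pi$ is optimal in (2.5) for all sufficiently large $P$.*

*Proof.* Consider any $\rho\in\mathcal P_M$. As $P\to\infty$, the multiplier $\mu$ in Theorem 3.1 tends to zero. For large $P$, therefore, every $s_i$ is positive, and (3.1) reads

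$$s_i+\beta_{\rho(i)}\omega_i=\alpha_{\rho(i)}\sqrt{\omega_i/\mu}.$$

Summing over $i$ gives $\sqrt\mu=F_\rho/(P+D_\rho)$, where

$$F_\rho=\sum_i\alpha_{\rho(i)}\sqrt{\omega_i},\qquad D_\rho=\sum_i\beta_{\rho(i)}\omega_i.$$

The least cost for $\rho$ is consequently

$$\sum_i\Bigl(\beta_{\rho(i)}+\frac{\alpha_{\rho(i)}^2\omega_i}{s_i+\beta_{\rho(i)}\omega_i}\Bigr)=\sum_j\beta_j+\frac{F_\rho^2}{P+D_\rho}.$$

There are finitely many permutations. For large $P$, a permutation is thus optimal if it minimizes $F_\rho$ and, among those minimizers, maximizes $D_\rho$.

Suppose that positions $i<j$ of $\rho$ violate the order in the statement, and exchange them. If $\omega_i=\omega_j$, neither $F_\rho$ nor $D_\rho$ changes. If $\omega_i<\omega_j$, there are two possibilities. When $\alpha_{\rho(i)}<\alpha_{\rho(j)}$, the exchange lowers $F_\rho$. When $\alpha_{\rho(i)}=\alpha_{\rho(j)}$ and $\beta_{\rho(i)}>\beta_{\rho(j)}$, it preserves $F_\rho$ and raises $D_\rho$. Any permutation can be sorted by finitely many such exchanges, so $\pi$ has the required extremal property. $\square$

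## 6. Optimal permutation for Θ = I and small power

Let $L$ be the smaller of the multiplicities of $\lambda_1$ and $\omega_1$, so that $L\le M$. Among the ratios $\lambda_j/\sqrt{\omega_i}$ with $i,j\le M$, let $r$ be the largest one that is strictly below $\lambda_1/\sqrt{\omega_1}$. Define

$$P_0=\frac{\lambda_1\sqrt{\omega_1}/r-\omega_1}{1+\lambda_1^2}>0.$$

If all the ratios are equal, put $r=0$ and $P_0=\infty$.

**THEOREM 6.1.** *If $\mathbf T=\mathbf I$ and $P\le LP_0$, then (2.5) is solved by the identity permutation, with $s_i=P/L$ for $i\le L$ and $s_i=0$ for $i>L$.*

*Proof.* Take any feasible $(\mathbf s,\pi)$. The $i$th term of the cost is 1 minus the gain

$$\frac{\lambda_{\pi(i)}^2s_i}{\omega_i+(1+\lambda_{\pi(i)}^2)s_i}.$$

At most $L$ indices satisfy both $\omega_i=\omega_1$ and $\lambda_{\pi(i)}=\lambda_1$. Let $Q$ be their total power. Each of them has gain $g(s_i)$, where

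$$g(s)=\frac{\lambda_1^2s}{\omega_1+(1+\lambda_1^2)s}.$$

Every other index has gain at most $r^2s_i$. The function $g$ is concave, $g(0)=0$, and $g'(s)\ge r^2$ for $0\le s\le P_0$. The total gain is therefore at most

$$L\,g(Q/L)+r^2(P-Q)\ \le\ L\,g(P/L).$$

The stated choice attains this bound. $\square$

If $r=\lambda_j/\sqrt{\omega_i}$, then

$$P_0=\frac{\sqrt{\omega_1}\,(\lambda_1\sqrt{\omega_i}-\lambda_j\sqrt{\omega_1})}{(1+\lambda_1^2)\lambda_j}.$$

This is one of the numbers whose minimum defines the threshold $\epsilon$ in [5, Thm. 6.1]. Hence $\epsilon\le P_0$, and Theorem 6.1 contains that result.

## 7. Conclusions

The structure theorem of Hager and Luo follows from a least squares inequality and Birkhoff's theorem once the error is expanded in the singular vectors of the estimator. The argument needs only that $\mathbf T$ and $\mathbf H^*\mathbf H$ commute. In particular, the form (1.4) holds for $\mathbf T=\mathbf I$ with no nondegeneracy condition. In that case, as in [5], we do not identify the best permutation at intermediate power. It can be found by evaluating (3.1) for the finitely many permutations in (2.5) and comparing the costs.

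## REFERENCES

[1] T. BAŞAR, *A trace minimization problem with applications in joint estimation and control under nonclassical information*, J. Optim. Theory Appl., 31 (1980), pp. 343–359.

[2] G. BIRKHOFF, *Tres observaciones sobre el algebra lineal*, Univ. Nac. Tucumán Rev. Ser. A, 5 (1946), pp. 147–151.

[3] E. BJÖRNSON AND B. OTTERSTEN, *A framework for training-based estimation in arbitrarily correlated Rician MIMO channels with Rician disturbance*, IEEE Trans. Signal Process., 58 (2010), pp. 1807–1820.

[4] W. W. HAGER, Y. LIU, AND T. F. WONG, *Optimization of generalized mean square error in signal processing and communication*, Linear Algebra Appl., 416 (2006), pp. 815–834.

[5] W. W. HAGER AND J. LUO, *Optimization of generalized mean-square error in noisy linear estimation*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 783–804.

[6] A. J. HOFFMAN AND H. W. WIELANDT, *The variation of the spectrum of a normal matrix*, Duke Math. J., 20 (1953), pp. 37–39.

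[7] J. P. IGLESIAS, C. OLSSON, AND M. VALTONEN ÖRNHAG, *Accurate optimization of weighted nuclear norm for non-rigid structure from motion*, arXiv:2003.10281, 2020.

[8] D. KATSELIS, C. R. ROJAS, M. BENGTSSON, E. BJÖRNSON, X. BOMBOIS, N. SHARIATI, M. JANSSON, AND H. HJALMARSSON, *Training sequence design for MIMO channels: An application-oriented approach*, arXiv:1301.3708, 2013.

[9] S. M. KAY, *Fundamentals of Statistical Signal Processing: Estimation Theory*, Prentice-Hall, 1993.

[10] K. H. LEE AND D. P. PETERSEN, *Optimal linear coding for vector channels*, IEEE Trans. Commun., 24 (1976), pp. 1283–1290.

[11] Y. LIU, T. F. WONG, AND W. W. HAGER, *Training signal design for estimation of correlated MIMO channels with colored interference*, IEEE Trans. Signal Process., 55 (2007), pp. 1486–1497.

[12] D. PALOMAR, J. CIOFFI, AND M. LAGUNAS, *Joint Tx-Rx beamforming design for multicarrier MIMO channels: A unified framework for convex optimization*, IEEE Trans. Signal Process., 51 (2003), pp. 2381–2401.

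[13] C. XING, Y. JING, AND Y. ZHOU, *On weighted MSE model for MIMO transceiver optimization*, arXiv:1609.09553, 2016.

[14] C. XING, S. MA, AND Y. ZHOU, *Matrix-monotonic optimization for MIMO systems*, arXiv:1312.1766, 2013.
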